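# How far beyond the finite monoid property can flat affine counter systems be verified?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flat counter systems over the integers, with convex guards and affine updates, can be verified when the matrix of every cycle has finitely many powers. We determine what can be added to such systems. Fix a set of integer matrices closed under powers, parallel copies and idle counters, and allow $r$ further cycles whose updates, in homogeneous form, belong to this set. For $r=1$, reachability is decidable exactly when every matrix of the set is *tame*: either (1) its nonzero eigenvalues are roots of unity with Jordan blocks of size at most two, or (2) they have Jordan blocks of size one and generate a multiplicative group of rank at most one. For $r\ge2$, it is decidable exactly when every matrix of the set has finitely many powers. The same classification holds for model checking of Past Linear Temporal Logic and First Order Logic. In particular, safety of one guarded loop, with polyhedral sets of initial and bad integer states, is undecidable for a fixed diagonal matrix with entries $1,2,3$, and decidable for all diagonal matrices whose entries are powers of $2$.

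## 1 Introduction

A counter system is *flat* if its control graph has no nested cycles. Verification by acceleration rests on such systems: each cycle is summarized by an arithmetic formula, and the summaries are composed. For a cycle with update $x\mapsto Ax+b$, the standard hypothesis is that $A$ has finitely many powers. Under this *finite monoid property*, the summary is a Presburger formula [5, 11]. For flat systems with this property and convex guards, Iosif and Sangnier [15] placed reachability and model checking of Past Linear Temporal Logic (PLTL) in $\Sigma_2^P$, and proved that model checking of First Order Logic (FO) is PSPACE-complete.

The hypothesis excludes assignments as simple as $x:=2x$ and $x:=x+y$. It cannot be dropped altogether, since sufficiently many unrestricted cycles encode Hilbert's tenth problem [1]. However, a cycle without a Presburger summary might still be handled by other means. This raises the question of which other cycles can be admitted, and how many.

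We answer this question for every class of updates that is closed, in homogeneous form, under powers, parallel copies and idle counters (Theorem 1). For one additional cycle there is a unique largest decidable class, which we call *tame*. It contains exponentially growing updates, such as simultaneous multiplications by powers of one integer, or the Fibonacci step. For two additional cycles, no class beyond the finite monoid property is decidable.

The negative results for one cycle already concern the safety of

$$\textbf{assume } x\in \mathit{Pre};\quad \textbf{while } x\in G \textbf{ do } x:=Ax$$

over the integers, where $\mathit{Pre}$, $G$ and the set of bad states are convex polyhedra. The difficulty is that the loop has no branching: for a fixed number $n$ of iterations, its constraints are convex. We show that every non-tame class can nevertheless multiply its inputs by a number that depends on $n$ and is dense in an interval. When the eigenvalues are positive, three inequalities in the guard achieve this by singling out one intermediate iteration. The positive result exploits the same convexity. It runs Lenstra's integer programming algorithm [18] for all $n$ at once, on polytopes whose number of facets grows with $n$.

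Blondin and Raskin [2] classified affine vector addition systems by their matrices, and our notion of class is a weakening of theirs. Their systems need not be flat and have no polyhedral guards. Karimov, Kelmendi, Ouaknine and Worrell [16] proved that *repeated* reachability is undecidable for one linear map, using a nonlinear set of initial states and a non-diagonalizable matrix. Termination from all integer states is decidable for affine loops [14] and undecidable for nondeterministic linear constraint loops [17]. Linear arithmetic with one integer parameter is decidable [3, 19] and has been applied to single loops in [6, 12]. It gives the linearly growing tame case almost directly. The exponentially growing case needs the new algorithm, whose lattice reduction step is related to [4].

Proofs that are not given in the text appear in Appendix A. Appendix B collects the algebraic tools.

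## 2 Counter Systems and Classes of Cycles

We write $[0,n]$ for $\{0,\dots,n\}$ when it is the range of an index. Polyhedra are closed, convex and rational. For a square integer matrix $M$, let $\Gamma(M)$ be the multiplicative group generated by its nonzero eigenvalues.

### 2.1 Counter systems

An *affine counter system* has finitely many control states, labeled by sets of atomic propositions, and finitely many counters ranging over $\mathbb Z$. Each transition rule carries a *guard*, which is a conjunction of linear inequalities, and an *update* $x\mapsto Ax+b$ with integer coefficients. The system is *flat* if each control state lies on at most one simple cycle, up to rotation. As in [15], runs are infinite, and a sink state ensures that every finite execution extends to a run.

A simple cycle $c$, read from one of its states, has a composed update $(A_c,b_c)$ and a *homogeneous matrix*

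$$\widehat A_c=\begin{pmatrix}A_c&b_c\\0&1\end{pmatrix}.$$

The cycle is *ordinary* if $A_c$ has finitely many powers, and *exceptional* otherwise.

**Definition 1.** A *class* is a set $\mathcal C$ of square integer matrices such that $M\in\mathcal C$ implies $\operatorname{diag}(M^e,\dots,M^e,I)\in\mathcal C$, for every $e\ge1$, every positive number of copies and every identity block $I$. We denote by $\mathsf{AS}_r(\mathcal C)$ the set of flat systems with at most $r$ exceptional cycles, each of which has a homogeneous matrix in $\mathcal C$.

The number of ordinary cycles is not restricted, and neither are the updates outside cycles.

**Definition 2.** A square integer matrix $M$ is *tame* if one of the following holds:

- **(L)** its nonzero eigenvalues are roots of unity, with Jordan blocks of size at most two;
- **(E)** its nonzero eigenvalues have Jordan blocks of size one, and $\Gamma(M)$ has rank at most one.

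For $e\ge1$, the matrix $M$ is tame if and only if $M^e$ is, and the tame matrices form a class. Since $UV$ and $VU$ have the same Jordan blocks for nonzero eigenvalues, being ordinary or having a tame homogeneous matrix does not depend on the state from which a cycle is read.

### 2.2 Decision problems

Given a system and an initial configuration, *reachability* asks whether some run visits a given control state. *Model checking* asks whether the sequence of labels of some run satisfies a given PLTL or FO formula. Our main result is the following.

**Theorem 1.** *Let $\mathcal C$ be a class. Each of reachability, PLTL model checking and FO model checking is:*

1. *decidable for $\mathsf{AS}_1(\mathcal C)$ if and only if every matrix of $\mathcal C$ is tame;*
2. *decidable for $\mathsf{AS}_r(\mathcal C)$, where $r\ge2$, if and only if every matrix of $\mathcal C$ has finitely many powers.*

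| Class generated by | $r=1$ | $r\ge2$ |
|---|---|---|
| a matrix with finitely many powers | decidable [15] | decidable [15] |
| $(x,y)\mapsto(x+y,\,y)$ | decidable | undecidable |
| $(x,y,z)\mapsto(2x,\,4y,\,8z)$ | decidable | undecidable |
| $(x,y)\mapsto(y,\,x+y)$ | decidable | undecidable |
| $(x,y)\mapsto(2x,\,3y)$ | undecidable | undecidable |
| $(x,y)\mapsto(2x-y,\,x+2y)$ | undecidable | undecidable |
| $(x,y,z)\mapsto(x+y,\,y,\,2z)$ | undecidable | undecidable |
| $(x,y,z)\mapsto(x+y,\,y+z,\,z)$ | undecidable | undecidable |

**Table 1.** Instances of Theorem 1.

The theorem classifies homogeneous matrices, so a translation vector counts towards the Jordan structure. It does not classify the restrictions that constrain $A_c$ and leave $b_c$ free. We give no complexity bounds.

The negative results use a special case of reachability. The *loop problem* for a matrix $A$ asks, given polyhedra $\mathit{Pre}$, $G$ and $\mathit{Post}$, whether there are an integer vector $v\in\mathit{Pre}$ and $n\in\mathbb N$ such that

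$$A^kv\in G\ \text{ for all } 0\le k<n,\qquad A^nv\in\mathit{Post}.\tag{1}$$

A flat system can choose $v$ with translation cycles, test $\mathit{Pre}$, iterate one cycle with guard $G$ and update $(A,0)$, and test $\mathit{Post}$.

## 3 Undecidability Results

Call $M$ *normalized* if $\Gamma(M)$ is torsion-free and either some eigenvalue is non-real or all nonzero eigenvalues are positive. Every matrix has a normalized power: raise it to the order of the torsion subgroup, and square the result if its eigenvalues are real. In Sections 3.1 to 3.3 we fix a normalized $M$ and put $\Gamma=\Gamma(M)$. Let $K$ be the Galois number field generated by the eigenvalues, $\mathcal O_K$ its ring of integers, and $\operatorname{Tr}$ its trace to $\mathbb Q$.

### 3.1 Constraints expressed by one cycle

Let $V$ be the $\mathbb Q$-span of the constant sequence $1$ and the entries of $k\mapsto M^k$. Let $R$ be the $\mathbb Q$-algebra generated by $V$ under pointwise operations. An *$M$-system* is a finite conjunction of constraints

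$$\forall k\in[0,n]:\quad \sum_i f_i(n)\,u_i(k)\,\xi_i\ \ge 0,\tag{2}$$

where $f_i\in R$, $u_i\in V$, and each $\xi_i$ is an integer unknown or the constant $1$. A solution consists of $n\in\mathbb N$ and values $w$ for the unknowns. A constraint is *static* if every $u_i$ equals $1$.

**Lemma 1.** *From an $M$-system one can compute $A=\operatorname{diag}(M,\dots,M,I)$ and polyhedra $\mathit{Pre},G,\mathit{Post}$ such that $(n,w)$ is a solution if and only if $w$ extends to an integer vector $v\in\mathit{Pre}$ satisfying (1). If all constraints are static, $G$ is the whole space.*

A *Diophantine system* is a finite set of linear equations and equations $y=a\cdot x$ between unknowns, to be solved in positive integers. By the Davis–Putnam–Robinson–Matiyasevich theorem [20], there is such a system whose solutions have a non-recursive projection on the first unknown. The next lemma concentrates all its multiplications in one real ratio. Packing many integers into one real number is an idea that goes back at least to Richardson [22].

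**Lemma 2.** *Let $\mathcal D$ be a Diophantine system and $J$ a nonempty open interval. There is a finite system of inequalities $\Sigma(p,q;w)$, affine in unknowns $w$ that include those of $\mathcal D$, with coefficients in $\mathbb Z[p,q]$, such that:*

1. *for all real $p,q$, every integer solution $w$ restricts to a solution of $\mathcal D$;*
2. *every solution of $\mathcal D$ extends to an integer vector $w$ with the following property: for some nonempty open $J'\subseteq J$ and some $q_0>0$, the system $\Sigma(p,q;w)$ holds whenever $p/q\in J'$ and $q\ge q_0$.*

Accordingly, two real sequences $p,q$ form a *dense pair* if there is a nonempty open interval $J$ such that, for every $t\in J$, some sequence $n_i\to\infty$ satisfies $q(n_i)\to+\infty$ and $p(n_i)/q(n_i)\to t$. It remains to find a dense pair by which the loop can multiply.

### 3.2 Non-real eigenvalues

A non-real eigenvalue provides a dense pair without any help from the guard.

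**Lemma 3.** *If $M$ has a non-real eigenvalue, then $R$ contains a dense pair.*

### 3.3 Positive eigenvalues

Suppose now that all nonzero eigenvalues are positive. A quotient of elements of $R$ then has at most one limit point, so the dense pair has to come from the guard.

We first allow algebraic coefficients. Let $V_K$ and $R_K$ be the $K$-spans of $V$ and $R$. The space $V_K$ contains $k^j\lambda^k$ whenever $\lambda\ne0$ has a Jordan block of size greater than $j$. An *algebraic system* consists of constraints (2) with $f_i\in R_K$ and $u_i\in V_K$, each unknown being declared to range over $\mathbb Z$ or over $\mathcal O_K$. For $x\in K$, let $\|x\|$ be the largest modulus of a conjugate of $x$.

**Lemma 4.** *For every algebraic system $S$ and every $\rho>1$ there is an $M$-system $S'$ with the following properties. Every solution of $S'$ gives a solution of $S$. For all large $n$, every solution of $S$ whose unknowns satisfy $\|x\|\le\rho^n$ gives a solution of $S'$. Both directions preserve $n$ and the unknowns of $S$ that range over $\mathbb Z$.*

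A sequence $p(n)\in\mathcal O_K$ is a *multiplier* if there are constants $n_0,\rho$ and an algebraic system with distinguished unknowns $x,y\in\mathcal O_K$ such that, for $n\ge n_0$:

- every solution satisfies $y=p(n)x$;
- every $x$ extends to a solution whose unknowns $z$ all satisfy $\|z\|\le\rho^n\|x\|$.

It suffices to check the second condition for $x\ge0$, since two copies of the system can treat the positive and negative parts of $x$. Multipliers form a ring that contains all $\mathcal O_K$-valued elements of $R_K$.

**Lemma 5.** *If all nonzero eigenvalues of $M$ are positive and $M$ is not tame, then some dense pair consists of multipliers.*

The proof uses guards of the form

$$\forall k\in[0,n]:\qquad D_2\le s_1D_1,\qquad D_2\le s_2D_1,\qquad D_2\ge sD_1,\tag{3}$$

where $D_1,D_2$ are linear forms that depend on $k$. At an iteration $k=\ell$ where $s_1<s<s_2$, these inequalities give $(s-s_1)D_1\le0\le(s_2-s)D_1$, and hence $D_1=D_2=0$. We choose the data so that these two equations, together with nonnegativity, imply (3) at all other iterations.

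*Example 1.* For $M=\operatorname{diag}(2,3)$ take

$$D_1=z-2^ky,\qquad D_2=z-3^kx,\qquad s_1=\tfrac43,\qquad s_2=2,\qquad s=2\left(\tfrac32\right)^k\left(\tfrac34\right)^n.$$

The third inequality takes the form (2) after dividing by $3^k$, replacing $k$ by $n-k$ and clearing denominators. For $n\ge1$, define $\ell$ by $(3/2)^\ell<(4/3)^n<(3/2)^{\ell+1}$. For $x\ge0$, condition (3) is equivalent to $z=2^\ell y=3^\ell x$. The ratios $(4/3)^n/(3/2)^\ell$ are dense in $(1,3/2)$. ∎

### 3.4 One and two exceptional cycles

The preceding lemmas combine to give the following result.

**Theorem 2.** *Let $M$ be a square integer matrix that is not tame. There is a fixed matrix $A=\operatorname{diag}(M^e,\dots,M^e,I)$ whose loop problem is undecidable. One can take $e=1$ if $M$ is normalized. If $M$ has an eigenvalue none of whose positive powers is real, no guard is needed.*

The unguarded case has a consequence for linear recurrences. For $s=0$, the question below is an instance of the Skolem problem.

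**Corollary 1.** *Given integer linear recurrence sequences $u_0,\dots,u_s$ with simple characteristic roots, it is undecidable whether $u_0+a_1u_1+\dots+a_su_s$ has a zero for some $a_1,\dots,a_s\in\mathbb N$.*

With two cycles, even tame matrices produce a dense ratio.

**Theorem 3.** *If a class $\mathcal C$ contains a tame matrix with infinitely many powers, then reachability is undecidable for $\mathsf{AS}_2(\mathcal C)$, even when no cycle has a guard.*

## 4 Solving the Constraints of a Tame Cycle

A *base* is a real number $\beta>1$ that is either an integer or a quadratic unit with conjugate $1/\beta$. Put $L=\mathbb Q(\beta)$. If $\beta$ is an integer, let $O=\mathbb Q[T]$. Otherwise, let $\sigma$ be the involution of $L(T)$ that conjugates $L$ and sends $T$ to $1/T$, and let $O$ be the ring of $\sigma$-invariant elements of $L[T,1/T]$. In both cases, let $F$ be the fraction field of $O$. For $f\in F$ we write

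$$f[m]=f(\beta^m).$$

This is a rational number whenever it is defined.

**Lemma 6.** *For a tame matrix $M$ one can compute $e\ge1$ such that, for $0\le j<e$, the entries of $M^{e(k+1)+j}$ are, as functions of $k\in\mathbb N$, either all affine with rational coefficients, or all of the form $f[k]$ with $f\in O$, for one computable base $\beta$.*

A *$\beta$-program* is a finite conjunction of constraints

$$\forall k\in[0,am+b]:\quad\sum_i f_i[m]\,g_i[k]\,\xi_i\ \ge0,$$

where $a,b\in\mathbb N$, $f_i,g_i\in O$, and each $\xi_i$ is one of the unknowns $x_1,\dots,x_d$ or the constant $1$. Let $\Pi_m\subseteq\mathbb R^d$ be its set of real solutions for a given $m$. The program is *satisfiable* if $\Pi_m\cap\mathbb Z^d\ne\emptyset$ for some $m\in\mathbb N$.

To *refine* a program is to choose $m_0$ and $N\ge1$, decide the cases $m<m_0$ by integer programming, and branch on the $N$ substitutions $m\mapsto Nm+j$ with $m_0\le j<m_0+N$. Such a substitution acts on $O$ and $F$ by $T\mapsto\beta^jT^N$, so each branch is again a $\beta$-program.

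Although $\Pi_m$ may have unboundedly many facets, it can be approximated by a simplex whose vertices have closed forms. Let $\Delta=\operatorname{conv}(0,e_1,\dots,e_d)$, and let $Q$ be the real cube $\{x:\max_i|x_i|\le1\}$.

**Lemma 7.** *A $\beta$-program with $d\ge1$ unknowns can be effectively replaced by an equisatisfiable one, and then refined, so that in each branch we either know that there is no integer solution, or have $v\in F^d$ and $B\in \mathrm{GL}_d(F)$ with*

$$v[m]+B[m]\,\Delta\ \subseteq\ \Pi_m\ \subseteq\ v[m]+B[m]\,Q\qquad\text{for all } m.$$

The next lemma says that, in a suitable lattice basis, this simplex is either thin along a coordinate or large in all directions.

**Lemma 8.** *Let $B\in\mathrm{GL}_d(F)$. After a computable refinement, one can compute in each branch a matrix $W\in\mathrm{GL}_d(O)$, with $W[m]\in\mathrm{GL}_d(\mathbb Z)$ for all $m$, such that either the first row of $(WB)[m]$ is bounded, or $(WB)[m]^{-1}\to0$ as $m\to\infty$.*

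**Theorem 4.** *Satisfiability of $\beta$-programs is decidable.*

*Proof.* We use induction on $d$. For $d=0$, satisfiability is expressed by a Presburger sentence, by Lemma 10 in Appendix B. For $d\ge1$, apply Lemmas 7 and 8 and consider a remaining branch. The alternative in Lemma 8 is decided by the degrees of the rational functions involved.

Suppose that $(WB)[m]^{-1}\to0$. Let $z$ be the barycenter of $\Delta$, and round $(W(v+Bz))[m]$ to an integer vector $y$. Then $W[m]^{-1}y$ is an integer vector of the form $v[m]+B[m](z+o(1))$. It belongs to $\Pi_m$ for large $m$, so the program is satisfiable.

Otherwise, put $y=W[m]x$. On $\Pi_m$, the coordinate $y_1$ stays within a computable constant of $(Wv)_1[m]$. By Lemma 11, after a refinement it stays within a computable constant $C$ of $g[m]$, for some integer-valued $g\in O$. For each integer $j$ with $|j|\le C$, substitute

$$x=W[m]^{-1}\,(g[m]+j,\,y_2,\dots,y_d)^\top .$$

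Since $W^{-1}$ has entries in $O$, this gives finitely many $\beta$-programs with $d-1$ unknowns. The branch is satisfiable if and only if one of them is. ∎

## 5 The Decidability of Decision Problems for $\mathsf{AS}_r(\mathcal C)$

### 5.1 One tame cycle is decidable

We use the following known facts.

- For an ordinary cycle, the relation "$n$ iterations lead from $x$ to $x'$, with all guards satisfied" is effectively Presburger definable in $(x,x',n)$ [5, 11].
- For a PLTL or FO formula one can compute $N$ such that, for all finite words $u,c$ and infinite words $w$, its truth value on $uc^nw$ is the same for all $n\ge N$. Its truth on an ultimately periodic word is decidable [7, 8]; see also [15, Section 5].
- It is decidable whether a finite system of linear inequalities with coefficients in $\mathbb Z[m]$ has an integer solution for some $m\in\mathbb N$ [3], [19, Theorem 3].

**Theorem 5.** *Reachability and model checking of PLTL and FO are decidable for flat affine counter systems with at most one exceptional cycle, provided that its homogeneous matrix is tame.*

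*Proof.* Reachability is a special case of model checking. By flatness, the rules of every run form a word

$$u_1c_1^{n_1}\cdots u_{s-1}c_{s-1}^{n_{s-1}}u_sc_s^\omega,$$

where the $c_i$ are distinct simple cycles and no rule is repeated within a path $u_i$. There are finitely many such schemas. By the second fact, it suffices to decide whether a run follows a given schema when each $n_i$ is either fixed or required to be at least $N$.

Unfold the cycles with fixed counts. If no exceptional cycle remains, the question is a Presburger sentence. Otherwise let $c$ be that cycle. The part of the schema before $c$ defines a Presburger set of entry values. The part after $c$, if there is one, defines a Presburger set of admissible exit values. These sets are effectively finite unions of linear sets. After branching and adding integer unknowns, both are therefore described by conjunctions of linear inequalities. The guards along $c$ pull back to one conjunction at its first state.

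Apply Lemma 6 to $\widehat A_c$. Write out the guards of the first $e$ iterations, and split the remaining iterations by their residue modulo $e$.

Suppose first that $c$ is iterated a finite number $n\ge N$ of times. Treat finitely many values of $n$ by integer programming, and write the others as $e(m+m_0)+j$, with $m\in\mathbb N$, a fixed $m_0\ge2$ and $0\le j<e$. For each $j$, the exit value is affine in the entry value, with coefficients given by closed forms in $m$, and the guards are quantified over ranges $k\in[0,m+b]$. If the closed forms are affine, each guard need only be checked at the two ends of its range, and the third fact applies. Otherwise we have a $\beta$-program, and Theorem 4 applies.

Suppose now that $c$ is iterated forever. In the affine case, $\alpha_0(x)+k\alpha_1(x)\ge0$ holds for all $k\in\mathbb N$ if and only if $\alpha_0(x),\alpha_1(x)\ge0$, so we obtain an integer program. In the other case each guard reads

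$$\forall k\in\mathbb N:\quad\sum_j\alpha_j(x)\,\beta^{jk}\ge0,$$

with affine forms $\alpha_j$ over $L$. Introduce a parameter $m$ and the bounds $|x_i|\le\operatorname{Tr}_{L/\mathbb Q}\beta^m$, which every $x$ satisfies for large $m$. Under these bounds, $\alpha_j(x)$ and its conjugate are $O(\beta^m)$ and have bounded denominators. Taking norms shows that a nonzero $\alpha_j(x)$ has modulus between $C^{-1}\beta^{-m}$ and $C\beta^m$, for a computable $C$. Hence there is a computable $b$ such that the sign of the sum is constant for $k\ge2m+b$. Restricting $k$ to $[0,2m+b]$ gives a $\beta$-program. ∎

### 5.2 The classification is complete

*Proof of Theorem 1.* If every matrix of $\mathcal C$ is tame, Theorem 5 applies to $\mathsf{AS}_1(\mathcal C)$. If every matrix has finitely many powers, no system of $\mathsf{AS}_r(\mathcal C)$ has an exceptional cycle, and Theorem 5 applies again.

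If some $M\in\mathcal C$ is not tame, take $A$ from Theorem 2. The homogeneous matrix of $(A,0)$ belongs to $\mathcal C$, so reachability is undecidable for every $r\ge1$. In the remaining case, $r\ge2$ and $\mathcal C$ contains a tame matrix with infinitely many powers, so Theorem 3 applies. Both logics can express reachability. ∎

## A Deferred Proofs

### A.1 Proof of Lemma 1

Add an unknown constrained to equal $1$, and clear denominators. Each term of (2) is then an integer combination of expressions $u^{(1)}(n)\cdots u^{(s)}(n)\,u(k)\,\xi$, where $\xi$ is an unknown and each sequence is $1$ or an entry of the powers of $M$. Name the partial products with new unknowns, using static equations $y'=u^{(i)}(n)\,y$. Every static constraint is now linear in terms $u(n)y$, and every other constraint is linear in terms $u(k)y$.

Keep the unknowns in the identity block. For each unknown $y$ and each column index $j$, add a block with matrix $M$, which $\mathit{Pre}$ initializes to $y$ times the $j$-th unit vector. After $k$ iterations, its $i$-th counter holds $(M^k)_{ij}\,y$. The non-static constraints thus define a polyhedron $G$. Let $\mathit{Post}$ be the intersection of $G$ with the static constraints. ∎

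### A.2 Proof of Lemma 2

We first use one real parameter $t$. Keep the linear equations of $\mathcal D$, and require its unknowns to lie between $1$ and $t$. Replace the $i$-th product $y=a\cdot x$, for $i\ge1$, by

$$\bigl|t^2(t^{4i}-z)-a\bigr|\le\frac1{4t},\qquad \bigl|t^2(t^{4i}x-z')-y\bigr|\le\frac14,\tag{4}$$

with new integer unknowns $z,z'$.

Suppose that these constraints hold. Multiplying the first inequality by $x\le t$ and comparing it with the second gives

$$\bigl|t^2(z'-zx)-(ax-y)\bigr|\le\tfrac12 .$$

Since $|ax-y|\le t^2-1$, we get $|z'-zx|<1$. Hence $z'=zx$, and then $y=ax$.

Conversely, fix a solution of $\mathcal D$, and let $a_i$ be the first factor of its $i$-th product. Put $\varphi_i(t)=t^{4i}-a_it^{-2}$. Let $N$ be large, let $I_0$ be the real interval from $N$ to $N+1$, and put $\eta=1/(4(N+1)^3)$. On $I_0$ we have $N^{4i-1}\le\varphi_i'\le CN^{4i-1}$, with $C$ independent of $N$.

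We construct nested intervals $I_i$ of length at least $\varepsilon N^{-4i-2}$, with $\varepsilon>0$ independent of $N$. The interval $\varphi_i(I_{i-1})$ has length at least $\varepsilon N\ge3$, so it contains the closed $\eta$-neighborhood of an integer $z_i$. Let $I_i$ be the preimage of this neighborhood. Its length is at least $2\eta/(CN^{4i-1})\ge\varepsilon N^{-4i-2}$, for a suitable $\varepsilon$. On the last interval, all inequalities (4) hold with $z=z_i$ and $z'=z_ix$.

Finally, choose a rational $\alpha=\alpha_1/\alpha_2\in J$ with $\alpha_2>0$. Add the constraint $\alpha_2p-\alpha_1q\ge1$, substitute $t=\alpha_2q/(\alpha_2p-\alpha_1q)$, and clear denominators. Property 1 is preserved. For property 2, let $J'$ be the image of the interior of the last interval under $t\mapsto\alpha+1/t$. It lies in $J$ for large $N$, and $q_0=N+1$ suffices. ∎

### A.3 Proof of Lemma 3

Take $\gamma$ from Lemma 9, and put $q(n)=\operatorname{Tr}\gamma^n$ and $p(n)=\operatorname{Tr}\gamma^{n+1}$. Both belong to $R$. Complex conjugation acts nontrivially on $K$, so $\gamma\ne\bar\gamma$. Since $\Gamma$ is torsion-free, $\gamma$ is not a root of unity. It is an algebraic integer of maximal modulus among its conjugates, so Kronecker's theorem gives $|\gamma|>1$.

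Let $\Omega$ be the set of conjugates of modulus $|\gamma|$. Let $H$ be the closure of the sequence $z(n)=(\omega^n/|\gamma|^n)_{\omega\in\Omega}$. This is a compact subgroup of a torus, and each of its points is a limit of $z(n_i)$ with $n_i\to\infty$. The functions

$$P(z)=\sum_{\omega\in\Omega}\omega z_\omega,\qquad P_0(z)=\sum_{\omega\in\Omega}z_\omega$$

are real on $H$, and

$$p(n)=|\gamma|^n\bigl(P(z(n))+o(1)\bigr),\qquad q(n)=|\gamma|^n\bigl(P_0(z(n))+o(1)\bigr).$$

The identity component $H^0$ is a torus of some finite index $e$ in $H$. Choose a connected open neighborhood $U\subseteq H^0$ of the identity on which $P_0>0$.

If $P/P_0$ were a constant $\kappa$ on $U$, then $P-\kappa P_0$ would vanish on $H^0$ by analyticity. This would give $\sum_\omega(\omega-\kappa)\omega^{en}=0$ for all $n$. The numbers $\omega^e$ are distinct, since $\Gamma$ is torsion-free, so every $\omega$ would equal $\kappa$. This contradicts $\gamma\ne\bar\gamma$. Hence $(P/P_0)(U)$ contains an open interval, which witnesses that $p,q$ form a dense pair. ∎

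### A.4 Proof of Lemma 4

There is nothing to prove if $K=\mathbb Q$. Otherwise let $g=[K:\mathbb Q]$, take $\gamma$ from Lemma 9, and put $h=h(n)=\operatorname{Tr}\gamma^n$. The conjugates of $\gamma$ are distinct and positive, and their product is at least $1$. Therefore $\gamma>1$ and $\max(2,\gamma^n)\le h\le g\gamma^n$. By the inequality of arithmetic and geometric means, the constraint $h\ge g+1$ expresses $n\ge1$. Add this constraint.

Expand the $\mathcal O_K$-valued unknowns in an integral basis. Bound the absolute values of all integer unknowns by $h^a$, where $a\in\mathbb N$ satisfies $\gamma^a>\rho$. For large $n$, this keeps every solution with $\|x\|\le\rho^n$.

After clearing constant denominators, the left-hand side $E$ of each original constraint takes values in $\mathcal O_K$. Its coefficients grow at most exponentially, so there is an integer $b\ge1$ with $\|E\|\le h^b$ for all $k\le n$. Taking norms gives $|E|\ge h^{-b(g-1)}$ whenever $E\ne0$. Thus $E'=2h^{bg}E+1$ satisfies $E'\ge1$ if $E\ge0$, and $E'\le-1$ otherwise. Moreover, $\|E'\|\le3h^{b(g+1)}$.

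Choose $N$ such that

$$\gamma^{Nn}>3h^{b(g+1)}\sum_{\tau\ne\mathrm{id}}\tau(\gamma)^{Nn}\qquad\text{for all }n\ge1,$$

where $\tau$ ranges over the Galois group. Then $E\ge0$ is equivalent to $\operatorname{Tr}(\gamma^{Nn}E')\ge0$. The expression $\gamma^{Nn}E'$ is a $K$-linear combination of rational-valued terms $f(n)u(k)\xi$, with $f\in R$ and $u\in V$. Its trace therefore has the form required in an $M$-system. ∎

### A.5 Proof of Lemma 5

Multiplying a constraint by a positive function of $(n,k)$, or replacing $k$ by $n-k$, does not change its meaning. We may therefore use any constraint that these operations bring into the required form. Put $\nu=n+\frac12$. An eigenvalue other than $0$ and $1$ has a conjugate greater than $1$, because its norm is at least $1$. Since $M$ is not tame, one of the following cases applies.

**Case 1: $\Gamma$ has rank at least two.** Take $1$ and two multiplicatively independent eigenvalues, and list these three numbers as $\lambda_0<\lambda_0\lambda<\lambda_0\mu$. Then $1<\lambda<\mu$, and $\lambda,\mu$ are multiplicatively independent. Let $\delta\in\mathbb N$ be the product of the nonzero eigenvalues. For each $\zeta\in\Gamma$, the number $\delta^a\zeta$ is a product of eigenvalues when $a$ is large.

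After multiplication by $\lambda_0^k\delta^{an}$, we may thus use constraints that are linear in $1,\lambda^k,\mu^k$, with coefficients in the $K$-span of the sequences $\zeta^n$. Replacing $k$ by $n-k$ also allows those that are linear in $1,\lambda^{-k},\mu^{-k}$.

Put $\theta=\mu/\lambda$, and let $\alpha$ be the fractional part of $\log\lambda/\log\theta$. It is irrational, and $\zeta=\theta^\alpha$ belongs to $\Gamma$. Use (3) with

$$D_1=z-\lambda^ky,\qquad D_2=z-\mu^kx,$$

$$s_1=\frac{1-1/\mu}{1-1/\lambda},\qquad s_2=\frac{\mu-1}{\lambda-1}=\theta s_1,\qquad s=\frac{s_2\theta^k}{\zeta^n}.$$

The third inequality is equivalent to

$$\mu^{-k}z-x\ \ge\ s_2\zeta^{-n}(\lambda^{-k}z-y),\tag{5}$$

so all three are allowed. For $n\ge1$ and $\ell=\lfloor\alpha n\rfloor\in[0,n]$, the value $s^*$ of $s$ at $k=\ell$ lies strictly between $s_1$ and $s_2$. Hence (3) forces $z=\lambda^\ell y=\mu^\ell x$.

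Conversely, assume these equations and $x\ge0$. The points $(\lambda^j,\mu^j)$ lie on the graph of a convex function, and $s_1,s_2$ are the slopes of the chords from $(1,1)$ to its two neighbors. Thus

$$\mu^j-1\ge s'(\lambda^j-1)\qquad(j\in\mathbb Z,\ s_1\le s'\le s_2).$$

Taking $j=k-\ell$ gives the first two inequalities of (3). Taking $j=\ell-k$ and $s'=s^*$ gives (5).

Fix $a$ such that $\delta^a\theta$, $\delta^a\mu$ and $\delta^a\zeta$ are products of eigenvalues, and apply the construction to the input $\delta^{an}x$. All values are then algebraic integers, and they satisfy the required exponential bound because $\ell\le n$. Therefore $q(n)=\delta^{an}\theta^\ell$ is a multiplier, and so is $p(n)=\delta^{an}\zeta^n$. We have $q(n)\to\infty$ and $p(n)/q(n)=\theta^{\alpha n-\lfloor\alpha n\rfloor}$. Since $\alpha$ is irrational, this pair is dense, with $J=(1,\theta)$.

**Case 2: $\Gamma$ has rank one, and a nonzero eigenvalue has a Jordan block of size at least two.** Conjugate eigenvalues have the same Jordan blocks. Hence there is an eigenvalue $\lambda>1$ such that $V_K$ contains either $1,k,\lambda^k$ or $1,\lambda^k,k\lambda^k$. In both cases we may use constraints that are linear in $1,k,\lambda^k$, or in $1,k,\lambda^{-k}$, with coefficients in $K[n,\lambda^n,\lambda^{-n}]$.

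Use (3) with

$$D_1=z-ky,\qquad D_2=y-\lambda^kx,\qquad s_1=1-\frac1\lambda,\qquad s_2=\lambda-1,\qquad s=\frac{s_2\lambda^k}{\nu}.$$

The third inequality reads $\nu(\lambda^{-k}y-x)\ge s_2(z-ky)$. For large $n$, the index $\ell=\lfloor\log_\lambda\nu\rfloor$ belongs to $[0,n]$. As $\nu$ is not an algebraic integer, $\lambda^\ell<\nu<\lambda^{\ell+1}$. The value $s^*$ of $s$ at $k=\ell$ thus lies strictly between $s_1$ and $s_2$, and (3) forces $y=\lambda^\ell x$ and $z=\ell y$.

Conversely, assume these equations and $x\ge0$. Convexity gives $\lambda^j-1\ge s'j$ for $j\in\mathbb Z$ and $s_1\le s'\le s_2$. As before, $j=k-\ell$ gives the first two inequalities, and $j=\ell-k$ with $s'=s^*$ gives the third. Hence $\lambda^\ell$ is a multiplier. The multipliers $p(n)=n\lambda^n$ and $q(n)=\lambda^{n+\ell}$ have ratio $n/\lambda^\ell$, and form a dense pair with $J=(1,\lambda)$.

**Case 3: $\Gamma$ is trivial, and the eigenvalue $1$ has a Jordan block of size at least three.** Then $1,k,k^2\in V$. Use (3) with

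$$D_1=kx-y,\qquad D_2=ky-z,\qquad s_1=k-1,\qquad s_2=k+1,$$

and with the third inequality written as $kD_2\ge\nu D_1$, so that $s=\nu/k$ for $k>0$. All three inequalities have degree at most two in $k$. For $n\ge1$, let $\ell\le n$ be the positive integer with $\ell^2-\ell<\nu<\ell^2+\ell$. At $k=\ell$, the constraints force $y=\ell x$ and $z=\ell^2x$.

Under these equations, the constraints become

$$(k-\ell)(k-\ell\pm1)\,x\ge0,\qquad(k-\ell)(k\ell-\nu)\,x\ge0.$$

They hold for all integers $k$ when $x\ge0$, because $|\nu/\ell-\ell|<1$. Hence $q(n)=\ell$ and $p(n)=n-\ell^2$ are multipliers. They form a dense pair with $J=(-1,1)$. ∎

### A.6 Proof of Theorem 2

Replace $M$ by a normalized power. Fix a Diophantine system $\mathcal D$ with a non-recursive projection on its first unknown $w_1$. Take a dense pair $p,q$ from Lemma 3 or Lemma 5, and apply Lemma 2 to $\mathcal D$ and the interval of this pair. Every integer solution of $\Sigma(p(n),q(n);w)$ solves $\mathcal D$. Conversely, every solution of $\mathcal D$ extends to one vector $w$ that satisfies this system for infinitely many $n$.

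If $M$ has a non-real eigenvalue, this is already a static $M$-system. Otherwise, name each product $p^iq^j\xi$ with a new unknown, and define it by successive uses of the multiplier systems. Add the condition $n\ge n_0$ needed by these systems. It is expressible, since $R_K$ contains either $n$ or $\lambda^n$ with $\lambda>1$. For fixed $w$, the new unknowns can be chosen with $\|z\|=O(\rho_0^n)$, where $\rho_0\ge1$ does not depend on $w$. Apply Lemma 4 with $\rho=2\rho_0$.

In both cases we obtain an $M$-system whose solutions project exactly onto those of $\mathcal D$. Lemma 1 gives a fixed matrix $A$ and fixed polyhedra, with no guard in the non-real case. Adding an equation $w_1=N$ to $\mathit{Pre}$ reduces the non-recursive projection to the loop problem for $A$. ∎

### A.7 Proof of Corollary 1

Let $M$ be the matrix of multiplication by $2+i$ on $\mathbb Z[i]$. It is normalized, every element of $R$ is a linear recurrence sequence with simple roots, and $5^n\in R$. Take the static system of Section A.6, with the equation $w_1=N$. Clear denominators, split the unknowns into positive and negative parts, and add slack variables. This gives equations $E_1=\dots=E_t=0$ in unknowns $a_j\in\mathbb N$.

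Let $H=5^{b(n+1)}$. Choose $b$ so that all coefficients and constant terms are at most $H$ in absolute value, and are $o(H)$. If the system is satisfiable, it has solutions with $\sum a_j\le H$, since one vector $w$ works for infinitely many $n$. We may therefore add a new unknown $a'\in\mathbb N$ and the equation $E_0=0$, where $E_0=a'+\sum a_j-H$.

Put $B=10H^2$, and consider the single equation

$$B^tE_0+\sum_{i=1}^tB^{i-1}E_i=0.$$

We always have $|E_i|\le H(|E_0|+H+1)$. If $E_0\ne0$, the sum over $i$ has modulus at most $6H^2B^{t-1}|E_0|<B^t|E_0|$. The equation therefore forces $E_0=0$. Then $|E_i|<B$, and successive reductions modulo $B$ give $E_i=0$ for all $i$. The equation is affine in the unknowns, with integer-valued coefficients in $R$, as required. ∎

### A.8 Proof of Theorem 3

The construction of Lemma 1 extends to static systems with two parameters $n_1,n_2$, whose coefficients are sums of products $f(n_1)f'(n_2)$ with $f,f'\in R$. Use one family of blocks and one unguarded cycle for each parameter. Each cycle leaves the other family unchanged, and a transition between the cycles reorders the counters so that both matrices belong to $\mathcal C$. It thus suffices to find such a system whose solutions project onto those of a given Diophantine system $\mathcal D$. Take $\Sigma$ from Lemma 2, with $J=(0,1)$.

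By Lemma 6 and its proof, after passing to a power of the given matrix there are two possibilities. If $V$ contains the sequence $k$, use $\Sigma(n_1,n_2;w)$. Otherwise some eigenvalue $\lambda$ is a base, and $K=\mathbb Q(\lambda)$ has degree $g\le2$. In this case we use a congruence familiar from the work of Denef and Pheidas [9, 21].

Put $q=\operatorname{Tr}\lambda^{n_1}$, and require $q\ge g+1$, which means $n_1\ge1$. Let $p$ be an integer unknown with $0\le p\le q$. Let $E$ bound the total degree of $\Sigma$ in $p,q$. Name each product $p^iq^j\xi$, where $i+j\le E$ and $\xi$ is $1$ or an unknown of $\Sigma$, by an integer unknown of absolute value at most $q^{E+1}$. Multiplication by $q$ is directly available.

For multiplication by $p$, put $\pi=\lambda^{Nn_1}-1$. Choose $N$ so that the norm of $\pi$ exceeds $(2q^{E+2})^g$ in absolute value for all $n_1\ge1$. This is possible because that absolute value is at least $\lambda^{Nn_1}-2$. Replace each equation $y=px$ by

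$$(\lambda^{n_2}-1)\,x=\pi y+\pi^2z,\tag{6}$$

with a new unknown $z\in\mathcal O_K$. Impose (6) also for $(x,y)=(1,p)$. Expanding $z$ in an integral basis, and taking traces against a basis of $K$, turns these equations into static constraints.

Comparing (6) with its instance for $(1,p)$ shows that $\pi$ divides $px-y$. Since $|px-y|\le2q^{E+2}$, taking norms gives $y=px$. So every solution satisfies $\Sigma(p,q;w)$ and solves $\mathcal D$.

Conversely, given a solution of $\mathcal D$, take $w$ and $J'$ from Lemma 2. Choose $n_1$ large and an integer $p$ with $p/q\in J'$. The products $p^iq^j\xi$ then satisfy the required bounds. With $n_2=pNn_1$ we have

$$\frac{\lambda^{n_2}-1}{\pi}=\sum_{i<p}(1+\pi)^i\equiv p\pmod\pi,$$

so all equations (6) can be satisfied. ∎

### A.9 Proof of Lemma 6

Let $e_0$ be the order of the torsion subgroup of $\Gamma(M)$, and let $e$ be a multiple of $2e_0$ that is at least the dimension of $M$. Then $M^e$ vanishes on the generalized eigenspace of $0$. If $\Gamma(M)$ has rank zero, the other eigenvalues of $M^e$ equal $1$, with Jordan blocks of size at most two. This gives affine closed forms.

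Otherwise (E) holds, and the $e_0$-th powers in $\Gamma(M)$ form an infinite cyclic group $\langle\beta_0\rangle$. This group is stable under conjugation, so every conjugate of $\beta_0$ is $\beta_0^{\pm1}$. Some nonzero power of $\beta_0$ is an algebraic integer, so after inversion we may assume that $\beta_0$ is one. It is then a rational integer or a quadratic unit with conjugate $1/\beta_0$. In the second case it is real, because it is not a root of unity. Hence one of $\beta_0^{\pm2}$ is a base $\beta$.

The matrix $M^e$ is diagonalizable, and its nonzero eigenvalues are powers of $\beta$, with nonnegative exponents if $\beta$ is an integer. Each entry under consideration is therefore $\sum_ic_i\beta^{ik}$ with $c_i\in L$. In the quadratic case, its rationality for all $k$ implies that $c_{-i}$ is the conjugate of $c_i$. Thus $\sum_ic_iT^i\in O$. Suitable $e$ and $\beta$ can be found by enumeration. ∎

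### A.10 Proof of Lemma 7

By Lemma 11, we can scale the constraints so that their coefficients are integers for all $m,k$. Put $h=2T$ if $\beta$ is an integer, and $h=T+1/T$ otherwise. Then $h[m]\ge\max(2,\beta^m)$, so a computable power of $h[m]$ bounds all coefficients over their ranges of $k$.

If an integer system $Ax\le b$ in $d$ unknowns has an integer solution, it has one whose entries are bounded by $d+1$ times the largest absolute value of a subdeterminant of $(A\ b)$ [23, Theorem 17.1]. This bound does not involve the number of rows. We may therefore add constraints $|x_i|\le h[m]^C$, for a computable $C$.

Next add $1/2$ to every left-hand side, which does not change the integer solutions. Each $\Pi_m$ is now a polytope, and it has nonempty interior if it contains an integer point.

A vertex of $\Pi_m$ is named by $d$ pairs $(i,k)$, which specify linearly independent inequalities that are tight at it. For fixed constraint numbers $i$, Cramer's rule expresses its coordinates as quotients of Laurent polynomials over $L$ in $\beta^m$ and the numbers $\beta^k$. By Lemma 10, the following conditions on $m$ and on names are effectively Presburger definable:

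- a name has its indices in range and determines a point that satisfies all constraints;
- $d+1$ named vertices span a simplex of positive volume;
- this volume is maximal among all simplices spanned by vertices.

The lexicographically least tuple of names satisfying these conditions is thus a Presburger definable partial function of $m$. It is defined exactly when $\Pi_m$ has nonempty interior. Such a function is, effectively, either undefined or affine for large $m$ on each residue class modulo some integer.

After refinement, each branch therefore has one of two forms. In the first, the function is nowhere defined, and there is no integer solution. In the second, the constraint numbers are constant and each $k$ equals $a'm+b'$ with $a',b'\in\mathbb N$. The chosen vertices are then $v_0[m],\dots,v_d[m]$, with $v_i\in F^d$.

Let $v=v_0$, and let $B$ have the columns $v_i-v_0$. The first inclusion follows from convexity. For the second, write any vertex as $v[m]+B[m]\xi$. Putting it in place of $v_i[m]$ multiplies the volume by $|\xi_i|$, so maximality gives $|\xi_i|\le1$. ∎

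### A.11 Proof of Lemma 8

The field $F$ is a rational function field $\mathbb Q(z)$. For an integer base, take $z=T$. For a quadratic base, $F$ is the fixed field of $\sigma$, and

$$z=(\beta-\beta^{-1})\,\frac{T+1}{T-1}$$

is fixed by $\sigma$ and generates $L(T)$ over $L$.

The valuation at $T=\infty$ defines a closed point $P$ of $\mathbb P^1_{\mathbb Q}$, of degree one or two respectively. The ring $O$ consists of the functions that are regular outside $P$. The local ring $O_P$ consists of the $f\in F$ for which $f[m]$ is bounded as $m\to\infty$. Let $\varpi$ be a uniformizer at $P$, so that $\varpi[m]\to0$.

Consider the vector bundle $\mathcal E$ on $\mathbb P^1_{\mathbb Q}$ whose sections outside $P$ are the row vectors in $O^d$, and whose stalk at $P$ is $O_P^dB^{-1}$. Every vector bundle on the projective line over a field is a direct sum of line bundles (Grothendieck's theorem; see [13]).

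For a quadratic base, first refine modulo $2$. Each substitution $T\mapsto\beta^jT^2$ defines a morphism of degree two from $\mathbb P^1_{\mathbb Q}$ to itself, under which the only preimage of $P$ is $P$. The bundle attached to the substituted matrix $B$ is the pullback of $\mathcal E$, so it is a sum of line bundles of even degree.

For either kind of base, we may thus assume that the degree of each summand is a multiple of $\deg P$. A line bundle on $\mathbb P^1_{\mathbb Q}$ is determined by its degree, so each summand is trivial outside $P$. Generators of the summands there form the rows of a matrix $W\in\mathrm{GL}_d(O)$. Comparing stalks at $P$ gives integers $a_1,\dots,a_d$ with

$$\operatorname{diag}(\varpi^{a_1},\dots,\varpi^{a_d})\,WB\in\mathrm{GL}_d(O_P).$$

If some $a_i\le0$, the $i$-th row of $(WB)[m]$ is bounded, and we move it to the top. Otherwise $(WB)[m]^{-1}\to0$. This alternative is decidable for any given $W$, so a suitable $W$ can be found by enumerating $\mathrm{GL}_d(O)$.

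It remains to make $W[m]$ unimodular. By Lemma 11, there is a computable $N\ge1$ such that $NW[m]$ and $NW[m]^{-1}$ are integral for all $m$. The lattice $NW[m]\mathbb Z^d$ lies between $N^2\mathbb Z^d$ and $\mathbb Z^d$, so it is determined by $NW[m]$ modulo $N^2$. By Lemma 11 again, it is constant after a refinement.

Let $U$ be a lower triangular rational basis matrix of the constant lattice $W[m]\mathbb Z^d$, obtained from the Hermite normal form. Then $U^{-1}W[m]\in\mathrm{GL}_d(\mathbb Z)$. The first row of $U^{-1}W$ is a constant multiple of the first row of $W$, so replacing $W$ by $U^{-1}W$ preserves the alternative. ∎

## B Algebraic Tools

**Lemma 9.** *Let $M$ be normalized, with $K\ne\mathbb Q$. Some product $\gamma$ of nonzero eigenvalues has $[K:\mathbb Q]$ distinct conjugates, and has maximal modulus among them. For every $a\in K$, the sequence $\operatorname{Tr}(a\gamma^n)$ belongs to $R$.*

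*Proof.* Let $\tau\ne\mathrm{id}$ be an automorphism of $K$. It moves some $\lambda\in\Gamma$. Since $\tau(\lambda)/\lambda$ lies in the torsion-free group $\Gamma$, it moves every nonzero power of $\lambda$. Hence the exponent vectors of the products of eigenvalues fixed by $\tau$ lie in a proper rational subspace.

Finitely many proper subspaces cannot cover all nonnegative integer vectors, so some product is moved by every $\tau\ne\mathrm{id}$. Its conjugates are again such products. Let $\gamma$ be one of maximal modulus. Finally, $a\gamma^n$ is a $K$-linear combination of elements of $R$, so its trace belongs to $R$. ∎

The next fact is standard; compare [10].

**Lemma 10.** *Let $\beta$ be a base and $P$ a Laurent polynomial over $L$. The sign of $P(\beta^{k_1},\dots,\beta^{k_s})$ is an effectively Presburger definable function of $(k_1,\dots,k_s)\in\mathbb Z^s$.*

*Proof.* We use induction on the number of terms of a sum $\sum_ic_i\beta^{\ell_i(k)}$, where the $c_i\in L$ are nonzero and the $\ell_i$ are integer affine forms. Choose $t\in\mathbb N$ with $\beta^t\min|c_i|>\sum|c_i|$. Where the exponents differ pairwise by at least $t$, the term with the largest exponent determines the sign. The rest of $\mathbb Z^s$ is covered by finitely many Presburger sets, on each of which some difference $\ell_i-\ell_j$ is constant. There we merge these two terms, drop the result if it is zero, and apply the induction hypothesis. ∎

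**Lemma 11.** *For $f\in O$, one can compute $N\ge1$ such that $Nf[m]$ is an integer sequence, and this sequence is effectively ultimately periodic modulo every positive integer. For $f\in F$, after a computable refinement, one can compute an integer-valued $g\in O$ and a constant bound on $|f[m]-g[m]|$.*

*Proof.* For $f\in O$, choose $N$ so that the coefficients of $Nf$ are algebraic integers. Then $Nf[m]$ is a rational algebraic integer. It satisfies a monic integer recurrence whose roots are the relevant powers of $\beta$, which gives periodicity.

For $f\in F$, expand $f=P(T)+O(1)$ at $T=\infty$, with $P\in T\,L[T]$. Take $g=P$ for an integer base, and $g=P+\sigma(P)$ for a quadratic base. Then $g\in O$, and the rational function $f-g$ is effectively bounded at $\beta^m$ for large $m$. By the first part, the fractional part of $g[m]$ is constant after a refinement. Subtracting that constant makes $g$ integer-valued. ∎
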